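\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\minimize}[2]{\underset{\substack{#1}}{\mathrm{minimize}}\;\;#2}
\newcommand{\scal}[2]{\left\langle{#1}\mid{#2}\right\rangle}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newcommand{\cyc}{\mathsf{cyc}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\card}{\operatorname{card}}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\ba}{\boldsymbol a}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\bh}{\boldsymbol h}
\newcommand{\br}{\boldsymbol r}
\newcommand{\bs}{\boldsymbol s}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bg}{\boldsymbol\gamma}
\newcommand{\oy}{\overline{\boldsymbol y}}
\newcommand{\ou}{\overline{\boldsymbol u}}
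\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}
\numberwithin{equation}{section}

\begin{document}
\title{\sffamily Auxiliary variables do not make the cycles\\
of periodic projections variational}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Baillon, Combettes, and Cominetti proved that the limit cycles of
periodic projections onto $m\geq3$ convex sets are not the minimizers of
a fixed function over the product of the sets. We show that the cycles
cannot even be computed from the solutions to a minimization problem
with arbitrary auxiliary variables, any finite number of points in each
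set, and values in any totally ordered set. The same holds for a single
point of the cycle, for its length, and, in dimension at least three,
for the truth value of any nondegenerate smooth inequality on the cycle.
We also prove that the number of points needed to obtain the difference
vectors of the cycle with relative error $\varepsilon$ is of exact order
$\log(1/\varepsilon)$.
\end{abstract}

\section{Introduction}

In what follows, $\HH$ denotes a real Hilbert space,
$\scal{\cdot}{\cdot}$ its scalar product, and $\|\cdot\|$ its norm. The
same symbols are used in the Hilbert direct sum $\HH^m$, whose elements
are written $\by=(y_i)_{i\in I}$; the indices in $I=\{1,\ldots,m\}$ are
read modulo $m$. Let $P_1,\ldots,P_m$ be the projection operators onto
nonempty closed convex sets $C_1,\ldots,C_m\subset\HH$. The method of
periodic projections generates a sequence $(x_n)_{n\in\NN}$ by applying
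$P_m,\ldots,P_1$ repeatedly, in this order, to a point $x_0$. By a
theorem of Gubin, Polyak, and Raik \cite{Gubi67}, as soon as one set is
bounded, the successive sweeps converge weakly to an element of the set
of cycles
\begin{equation}
\label{e:cyc}
\cyc(C_1,\ldots,C_m)=
\menge{\oy\in\HH^m}{(\forall i\in I)\;\;
\overline{y}_i=P_i\overline{y}_{i+1}}.
\end{equation}
The difference vectors $\overline{y}_{i+1}-\overline{y}_i$ are the same
for all cycles \cite{Baus97}. For $m=2$, the cycles are the pairs that
realize the distance between the two sets \cite{Chen59}. For $m\geq3$
and $\dim\HH\geq2$, Baillon, Combettes, and Cominetti
\cite[Theorem~2.3]{Bail12} showed that no function
$\Phi\colon\HH^m\to\RR$ makes \eqref{e:cyc} coincide, for all choices of
the sets, with the solution set of
\begin{equation}
\label{e:plain}
\minimize{y_1\in C_1,\ldots,\,y_m\in C_m}{\Phi(y_1,\ldots,y_m)}.
\end{equation}

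Later work has mostly sought ways around this obstruction; see the
survey \cite{Cens18}. Cycles have been interpreted as equilibria
\cite{Comb21}, and their difference vectors have been described by a
monotone inclusion with a skew term \cite{Alwa21}. Under-relaxed cycles
approach least-squares solutions in a number of cases \cite{Bail14},
though not always \cite{Comi19}. Recently, Censor and Reem \cite{Cens26}
replaced the cycles by other tuples, which do solve a problem of type
\eqref{e:plain}. As far as we know, the theorem of \cite{Bail12} is
still the strongest published negative result.

That theorem concerns problems whose unknown is the cycle itself. It
leaves open whether the cycle is a function of the solution to
\eqref{e:plain}, or whether $\overline{y}_1$ is the first component of
that solution. Nor does it cover problems with additional unknowns,
although such liftings are a standard device in optimization
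\cite{Yann91}. The next two definitions allow for all these
possibilities. From now on, a \emph{family} is an ordered $m$-tuple of
nonempty compact convex subsets of $\HH$.

\begin{definition}
\label{d:model}
A \emph{model} consists of a set $W$, a function $\Phi$ from $W$ to a
totally ordered set, and maps $F_1,\ldots,F_m$ from $W$ to the finite
subsets of $\HH$ such that, for every family $(C_1,\ldots,C_m)$, the
problem
\begin{equation}
\label{e:lift}
\minimize{w\in W\\ F_1(w)\subset C_1,\ldots,\,F_m(w)\subset C_m}{\Phi(w)}
\end{equation}
has a solution. The \emph{size} of the model is
$\sup_{w\in W}\sum_{i\in I}\card F_i(w)\in\NN\cup\{+\infty\}$.
\end{definition}

\begin{definition}
\label{d:var}
A map $\theta$ from $\HH^m$ to a set $\Theta$ is \emph{variational} if
there exist a model and a map $\Psi\colon W\to\Theta$ such that
$\Psi(w)=\theta(\oy)$ whenever $w$ solves \eqref{e:lift} for a family
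whose only cycle is $\oy$.
\end{definition}

\begin{question}
\label{q:1}
Let $m\geq3$. Is the identity map of $\HH^m$ variational? If not, is
some partial information on the cycle variational, such as one of its
points or its length?
\end{question}

No regularity is required of $\Phi$, $\Psi$, or $(F_i)_{i\in I}$.
Problem \eqref{e:plain} corresponds to $W=\HH^m$ and
$F_i(\by)=\{y_i\}$. Since a distance to $C_i$ is a minimum over one
point of $C_i$, the format \eqref{e:lift} also covers objectives that
increase with finitely many such distances, as in \cite{Cens26,Comb94}.
It covers hierarchical problems as well. For instance, given $x_0$, the
iterates $x_1,\ldots,x_{2m}$ are obtained by minimizing
$(\|x_1-x_0\|,\ldots,\|x_{2m}-x_{2m-1}\|)$ in the lexicographic order,
each point being constrained to the appropriate set. This model delivers
the cycle whenever one of the sets is a singleton, which is the case in
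every configuration used in the proof of \cite[Theorem~2.3]{Bail12}.
Those configurations therefore cannot settle Question~\ref{q:1}.

We answer both parts of Question~\ref{q:1} negatively in
Section~\ref{sec:2}. When $2\leq\dim\HH<+\infty$, our main result
(Theorem~\ref{t:main}) implies that a variational map is locally
constant on a dense open set. In Section~\ref{sec:3}, we show that the
best relative accuracy with which a model can deliver the difference
vectors is bounded above and below by geometric functions of its size.

\section{A negative answer to Question~\ref{q:1}}
\label{sec:2}

In this section, $m\geq3$ and $V$ is a vector subspace of $\HH$ of
finite dimension $p\geq2$. Submanifolds are embedded, nonempty, and of
class $C^2$, and a hypersurface is a submanifold of codimension one.
For $\bx$ and $\by$ in $\HH^m$, we set
\begin{equation}
D_i\by=y_{i+1}-y_i,\qquad D\by=(D_i\by)_{i\in I},\qquad
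g_i(\bx,\by)=\scal{y_i-x_i}{D_i\by}.
\end{equation}
Then $\|D\|\leq2$ and
\begin{equation}
\label{e:D}
(\forall\bu\in\HH^m)\quad\scal{\bu}{D\bu}=-\tfrac12\|D\bu\|^2.
\end{equation}
By the usual characterization of projections, a point
$\by\in C_1\times\cdots\times C_m$ is a cycle if and only if
\begin{equation}
\label{e:vi}
(\forall\bx\in C_1\times\cdots\times C_m)(\forall i\in I)\quad
g_i(\bx,\by)\geq0.
\end{equation}
We write $\bx\prec\by$ if $g_i(\bx,\by)>0$ for every $i\in I$, and
$X\prec Y$ if $\bx\prec\by$ for all $\bx\in X$ and $\by\in Y$. Note that
$X\prec Y$ forces $X\cap Y=\varnothing$. With a nonempty compact set
$X\subset V^m$ we associate the family
\begin{equation}
[X]=\big(\conv\menge{x_i}{\bx\in X}\big)_{i\in I}.
\end{equation}

\begin{lemma}
\label{l:top}
Let $X\subset V^m$ be compact and let $\bz\in X$ satisfy
$X\smallsetminus\{\bz\}\prec\{\bz\}$. Then $\cyc[X]=\{\bz\}$.
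\end{lemma}
\begin{proof}
Write $[X]=(C_i)_{i\in I}$. The number $g_i(\bx,\bz)$ is an affine
function of $x_i$ alone. It vanishes at $z_i$ and, by assumption and
convexity, it is strictly positive on $C_i\smallsetminus\{z_i\}$. Hence
$\bz$ is a cycle. If $\by$ is any cycle, \eqref{e:D} gives
$\sum_{i\in I}(g_i(\by,\bz)+g_i(\bz,\by))=-\frac12\|D(\bz-\by)\|^2\leq0$,
while all the terms are nonnegative by \eqref{e:vi}. Thus
$g_i(\by,\bz)=0$ for every $i\in I$, and $\by=\bz$.
\end{proof}

We shall need closed chains for $\prec$ at all small scales. A closed
chain of inequalities is also what concludes the proof in \cite{Bail12},
and acyclicity is known to govern the existence of objective functions
in the finite setting of violator spaces \cite[Theorem~8]{Gart08}. Our
chains come from the mechanism behind Chow's accessibility theorem
\cite{Chow39}, implemented with sinusoids as in \cite{Murr93}. Their
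scale is measured by an anisotropic distance in the spirit of
\cite{Nage85}, namely
\begin{equation}
\varrho(\bx,\by)=\max_{i\in I}\,\max\big\{\|\bx-\by\|,\,
|g_i(\bx,\by)|^{1/2},\,|g_i(\by,\bx)|^{1/2}\big\}.
\end{equation}
The identity
\begin{equation}
\label{e:cocycle}
g_i(\bx,\bz)=g_i(\bx,\by)+g_i(\by,\bz)+\scal{y_i-x_i}{D_i(\bz-\by)}
\end{equation}
yields $|g_i(\bx,\bz)|\leq(\varrho(\bx,\by)+\varrho(\by,\bz))^2$, so
that $\varrho$ is indeed a distance. For $r>0$, the ball
$B(\bb;r)=\menge{\bx\in V^m}{\varrho(\bx,\bb)\leq r}$ is a compact
neighborhood of $\bb\in V^m$. Two applications of \eqref{e:cocycle} show
that, if $\bx$, $\bx'$, $\by$, and $\by'$ lie in $B(\bb;r)$, then
\begin{equation}
\label{e:lip}
|g_i(\bx,\bx')-g_i(\by,\by')|\leq
6r\big(\varrho(\bx,\by)+\varrho(\bx',\by')\big).
\end{equation}
For $\bb$, $\bu$, and $\bv$ in $V^m$, set
\begin{equation}
\omega_{\bb}\bu=\big(\scal{u_i}{D_i\bb}\big)_{i\in I}\in\RR^m,\qquad
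\sigma_i(\bu,\bv)=\scal{u_i}{v_{i+1}}-\scal{v_i}{u_{i+1}},
\end{equation}
and let $N_{\bb}\subset V^m$ be the kernel of $\omega_{\bb}$. A point
$\ba$ of a submanifold $E$ of $V^m$, with tangent space $T_{\ba}E$, will
be called \emph{regular} if $\omega_{\ba}(T_{\ba}E)=\RR^m$ and the
restrictions of the alternating forms $(\sigma_i)_{i\in I}$ to
$N_{\ba}\cap T_{\ba}E$ are linearly independent.

\begin{lemma}
\label{l:reg}
Suppose that one of the following holds.
\begin{enumerate}
\item\label{l:regi} $E$ is a nonempty open subset of $V^m$.
\item\label{l:regii} $p\geq3$ and $E$ is a hypersurface of $V^m$.
\end{enumerate}
Then $E$ has a regular point.
\end{lemma}
\begin{proof}
We may replace $E$ by any nonempty relatively open subset. Set
$\alpha_i(\bb)=\scal{D_i\bb}{D_{i+1}\bb}$. Since the kernel of $D_i$ has
codimension $p\geq2$ in $V^m$, we may assume that no $D_i$ vanishes at
a point of $E$. We may also assume that each $\alpha_i$ vanishes either
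everywhere or nowhere on $E$.

Let $\bb\in E$. Then $\omega_{\bb}(V^m)=\RR^m$. Denote by $G_i(\bb)$ the
space of those $\bu\in N_{\bb}$ such that $u_j=0$ for
$j\notin\{i,i+1\}$. Since $m\geq3$, $\sigma_j$ vanishes on $G_i(\bb)$
for $j\neq i$. The rank of $\sigma_i$ on $G_i(\bb)$ is twice that of the
scalar product as a pairing between the orthogonal complements in $V$ of
$D_i\bb$ and $D_{i+1}\bb$. Hence
\begin{equation}
\label{e:rank}
\operatorname{rank}\sigma_i|_{G_i(\bb)}=
\begin{cases}
2(p-1),&\text{if}\;\;\alpha_i(\bb)\neq0;\\
2(p-2),&\text{if}\;\;\alpha_i(\bb)=0.
\end{cases}
\end{equation}
In case \ref{l:regi}, the nonzero polynomial $\alpha_i$ cannot vanish
everywhere on $E$. So the rank in \eqref{e:rank} is nonzero in both
cases, and $(\sigma_i)_{i\in I}$ is linearly independent on $N_{\bb}$.

\ref{l:regi}: Since $T_{\bb}E=V^m$, we have just shown that $\bb$ is
regular.

\ref{l:regii}: We may assume that $E$ is the zero set of a $C^2$
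function $f$, defined on an open set, whose gradient
$(\nabla_if)_{i\in I}$ does not vanish. Suppose that
$N_{\bb}\subset T_{\bb}E$ for every $\bb\in E$. Then
$\nabla_if(\bb)=\lambda_i(\bb)D_i\bb$ on $E$, for some $C^1$ functions
$(\lambda_i)_{i\in I}$ with no common zero. Differentiating along
$\bv\in N_{\bb}$ and pairing with $\bu\in N_{\bb}$, we get
$f''(\bb)[\bu,\bv]=\sum_{i\in I}\lambda_i(\bb)\scal{u_i}{v_{i+1}-v_i}$.
The symmetry of $f''(\bb)$ gives $\sum_{i\in I}\lambda_i(\bb)\sigma_i=0$
on $N_{\bb}$, which is impossible.

Hence there exists $\ba\in E$ such that $N_{\ba}+T_{\ba}E=V^m$, and
therefore $\omega_{\ba}(T_{\ba}E)=\RR^m$. Suppose that a linear
combination of $(\sigma_j)_{j\in I}$, in which $\sigma_i$ has a nonzero
coefficient, vanishes on $N_{\ba}\cap T_{\ba}E$. Then $\sigma_i$
vanishes on $G'=G_i(\ba)\cap T_{\ba}E$, which has codimension at most
one in $G_i(\ba)$. Its rank on $G_i(\ba)$ is thus at most $2$. By
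\eqref{e:rank}, $\alpha_i(\ba)=0$, and so $\alpha_i$ vanishes on $E$.
Define $\bu$ by $u_i=D_{i+1}\ba$ and $u_j=0$ for $j\neq i$. Then
$\bu\in G_i(\ba)$ and $\sigma_i(\bu,\cdot)=0$ on $G_i(\ba)$. Moreover,
$\alpha_i'(\ba)\bu=-\|D_{i+1}\ba\|^2\neq0$, whence
$\bu\notin T_{\ba}E$. It follows that $G_i(\ba)=G'\oplus\RR\bu$ and that
$\sigma_i$ vanishes on $G_i(\ba)$, in contradiction with \eqref{e:rank}.
Thus $\ba$ is regular.
\end{proof}

\begin{lemma}
\label{l:loop}
Let $\ba$ be a regular point of a submanifold $E$ of $V^m$. Then there
exist $r_0$ and $\kappa$ in $\left]0,1\right[$ and an integer $J\geq2$
such that, for every $\bb\in E\cap B(\ba;r_0)$ and every
$r\in\left]0,r_0\right]$, $B(\bb;r)$ contains balls
$B^j=B(\by^j;\kappa r)$ with centers $\by^j\in E$ which satisfy
\begin{equation}
\label{e:loop}
B^0\prec B^1\prec\cdots\prec B^{J-1}\prec B^J=B^0.
\end{equation}
\end{lemma}
\begin{proof}
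Set $\mathbf 1=(1,\ldots,1)\in\RR^m$. By regularity, the values of the
bilinear map $\sigma=(\sigma_i)_{i\in I}$ on $N_{\ba}\cap T_{\ba}E$ span
$\RR^m$. Hence $\mathbf 1=\sum_{l=1}^m\sigma(\bu^l,\bv^l)$ for some
vectors $\bu^l$ and $\bv^l$ in this space. Set
\begin{equation}
\bh(t)=\sum_{l=1}^m\sqrt{2/l}\,\big(\sin(lt)\bu^l+\cos(lt)\bv^l\big).
\end{equation}
The mean of $\scal{h_i'}{h_{i+1}}$ over $[0,2\pi]$ is
$\sum_{l=1}^m\sigma_i(\bu^l,\bv^l)=1$. Using a chart, take a $C^2$ map
$\psi$ from an open neighborhood $O$ of $\ba$ in $V^m$ to $E$ which is
the identity on $E\cap O$. For $\bb\in E\cap O$, $\psi'(\bb)$ is the
identity on $T_{\bb}E$. Since $\scal{h_i'}{h_i}$ and
$\psi''(\ba)[\bh,\bh']$ are derivatives of periodic functions,
\begin{equation}
\chi=\big(\scal{h_i'}{D_i\bh}\big)_{i\in I}
+\omega_{\ba}\big(\psi''(\ba)[\bh,\bh']\big)
\end{equation}
has mean $\mathbf 1$. As $\omega_{\ba}(T_{\ba}E)=\RR^m$, there is
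therefore a smooth $2\pi$-periodic map $\bs\colon\RR\to T_{\ba}E$ such
that $\omega_{\ba}\bs'+\chi=\mathbf 1$.

For $\bb\in E$ near $\ba$, $\omega_{\bb}$ still maps $T_{\bb}E$ onto
$\RR^m$, so the orthogonal projector $\Pi_{\bb}$ onto
$N_{\bb}\cap T_{\bb}E$ depends continuously on $\bb$. For such $\bb$ and
for small $\delta>0$, define a closed curve in $E$ by
\begin{equation}
\bg(t)=\psi\big(\bb+\delta\Pi_{\bb}\bh(t)+\delta^2\bs(t)\big).
\end{equation}
As $(\bb,\delta)\to(\ba,0)$ we have, uniformly in $t$,
\begin{equation}
\label{e:exp}
\bg=\bb+\delta\Pi_{\bb}\bh+O(\delta^2),\qquad
\bg'=\delta\Pi_{\bb}\bh'
+\delta^2\big(\bs'+\psi''(\ba)[\bh,\bh']\big)+o(\delta^2).
\end{equation}
Since $\omega_{\bb}\Pi_{\bb}=0$, it follows that $g_i(\bg,\bb)$ and
$g_i(\bb,\bg)$ are $O(\delta^2)$, and that
\begin{equation}
\big(\scal{\gamma_i'}{D_i\bg}\big)_{i\in I}
=\delta^2(\omega_{\ba}\bs'+\chi)+o(\delta^2)
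=\delta^2\mathbf 1+o(\delta^2).
\end{equation}
Hence there exist $M\geq1$ and $r_0\in\left]0,1\right[$ such that, for
all $\bb\in E\cap B(\ba;r_0)$, $\delta\in\left]0,r_0\right]$,
$t\in\RR$, and $i\in I$,
\begin{equation}
\varrho(\bg(t),\bb)\leq M\delta,\qquad\|\bg'(t)\|\leq M\delta,\qquad
\scal{\gamma_i'(t)}{D_i\bg(t)}\geq\delta^2/2.
\end{equation}
Fix $J$ such that $\tau=2\pi/J\leq1/(4M^2)$. Then
\begin{align}
g_i\big(\bg(t),\bg(t+\tau)\big)
&=\int_t^{t+\tau}\scal{\gamma_i'(\xi)}{D_i\bg(t+\tau)}d\xi\nonumber\\
&\geq\int_t^{t+\tau}
\Big(\frac{\delta^2}{2}-2M^2\delta^2(t+\tau-\xi)\Big)d\xi
\geq\frac{\tau\delta^2}{4}.
\label{e:step}
\end{align}
Set $\kappa=\tau/(200M^2)<1/2$. Given $\bb$ and $r$ as in the statement,
take $\delta=r/(2M)$ and $\by^j=\bg(j\tau)$. Then
$\varrho(\by^j,\bb)\leq r/2$, so that $B^j\subset B(\bb;r)$. Finally,
for $\bx\in B^j$ and $\bx'\in B^{j+1}$, \eqref{e:lip} and \eqref{e:step}
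give $g_i(\bx,\bx')\geq\tau r^2/(16M^2)-12\kappa r^2>0$.
\end{proof}

A single closed chain does not rule out a model, since the auxiliary
points may keep a record of the previous link of the chain. We shall
nest the chains in such a way that a separate record is needed at each
scale. The adversarial choices are reminiscent of the resisting oracles
of \cite{Nemi83}. Given a model and $w\in W$, the set of cycles
compatible with $w$ is
\begin{equation}
A(w)=\menge{\bz\in\HH^m}{w\;\text{solves \eqref{e:lift} for some family
whose only cycle is}\;\bz}.
\end{equation}

\begin{theorem}
\label{t:amb}
Let $E$ be as in Lemma~\ref{l:reg}. Then there exists
$c\in\left]0,1\right[$, which depends only on the Euclidean space $V^m$
and on $E$, such that the following hold for every model.
\begin{enumerate}
\item\label{t:ambi}
There exist $w\in W$, $\bb\in E$, and $\rho>0$ such that
$\menge{\bz\in V^m}{\|\bz-\bb\|\leq\rho}\subset A(w)$.
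\item\label{t:ambii}
If the size of the model is at most $K$, where $K\geq1$ is an integer,
then \ref{t:ambi} holds with $\rho=c^K$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a regular point $\ba\in E$, and $r_0$ and $\kappa$ as in
Lemma~\ref{l:loop}. By a ball of level $n$ we mean a ball
$B(\bb;\kappa^nr_0)\subset B(\ba;r_0)$ with $\bb\in E$. Every ball of
level $n$ contains a chain \eqref{e:loop} of balls of level $n+1$. Fix a
model and, for a nonempty compact set $X\subset V^m$, let $\mu(X)$ be
the optimal value of \eqref{e:lift} for the family $[X]$. Clearly,
\begin{equation}
\label{e:mono}
X\subset X'\quad\Rightarrow\quad\mu(X')\leq\mu(X).
\end{equation}
Set $\nu=+\infty$ in case \ref{t:ambi} and $\nu=(p+1)K+1$ in case
\ref{t:ambii}. We claim that
\begin{equation}
\label{e:claim}
\text{for some $n<\nu$ and some $w\in W$, $A(w)$ contains a ball of
level $2n+2$.}
\end{equation}

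Suppose not. Starting from $X_0=\varnothing$ and $U_0=B(\ba;r_0)$, we
construct increasing compact sets $X_n$ and decreasing balls $U_n$ of
level $2n$ such that $X_n\prec U_n$. Let $n<\nu$ and assume that $X_n$
and $U_n$ are given. Take a chain \eqref{e:loop} of balls of level
$2n+1$ in $U_n$, choose $j\in\{0,\ldots,J-1\}$ for which
$\mu(X_n\cup B^j)$ is smallest, and set $S_n=B^j$ and $S_n'=B^{j+1}$.
Since the chain is closed,
\begin{equation}
\label{e:choice}
X_n\cup S_n\prec S_n'\quad\text{and}\quad
\mu(X_n\cup S_n)\leq\mu(X_n\cup S_n').
\end{equation}
Let $w_n$ solve \eqref{e:lift} for $[X_n\cup S_n]$. The ball $S_n'$
contains two balls $Z_n$ and $U_{n+1}$ of level $2n+2$ such that
$Z_n\prec U_{n+1}$. Since \eqref{e:claim} fails, we can pick
$\bz^n\in Z_n\smallsetminus A(w_n)$. Set
\begin{equation}
X_{n+1}=X_n\cup S_n\cup\{\bz^n\}.
\end{equation}
Then $X_{n+1}\prec U_{n+1}$, as required. Moreover,
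$\cyc[X_{n+1}]=\{\bz^n\}$ by \eqref{e:choice} and Lemma~\ref{l:top}.
The point $w_n$ is feasible for $[X_{n+1}]$, but it is not optimal since
$\bz^n\notin A(w_n)$. In view of \eqref{e:choice},
\begin{equation}
\label{e:strict}
\mu(X_{n+1})<\Phi(w_n)\leq\mu(X_n\cup S_n').
\end{equation}

If $\nu<+\infty$, set $X=X_\nu$. Otherwise, the compact sets $U_n$
shrink to a point $\bz^\infty$ and we set
$X=\{\bz^\infty\}\cup\bigcup_{n\in\NN}X_n$. In both cases,
\begin{equation}
\label{e:incl}
(\forall n<\nu)\quad X\subset X_{n+1}\cup U_{n+1}
\subset X_n\cup S_n\cup S_n'.
\end{equation}
The set $X$ is compact. Indeed, when $\nu=+\infty$, a sequence in $X$
either has infinitely many terms in some $X_n$ or converges to
$\bz^\infty$. Now let $w$ solve \eqref{e:lift} for $[X]$. By
Carath\'eodory's theorem, there is a finite set $Y\subset X$ such that
\begin{equation}
(\forall i\in I)\;\;F_i(w)\subset\conv\menge{x_i}{\bx\in Y}
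\quad\text{and}\quad
\card Y\leq(p+1)\sum_{i\in I}\card F_i(w)<\nu.
\end{equation}
The sets $(S_n)_{n<\nu}$ are pairwise disjoint since, for $n<n'$,
$S_n\subset X_{n'}$ and $S_{n'}\subset U_{n'}$. Hence
$Y\cap S_n=\varnothing$ for some $n<\nu$. By \eqref{e:incl},
$Y\subset X_n\cup S_n'$, so that $w$ is feasible for $[X_n\cup S_n']$.
Using \eqref{e:mono}, we obtain
\begin{equation}
\mu(X_n\cup S_n')\leq\Phi(w)=\mu(X)\leq\mu(X_{n+1}),
\end{equation}
which contradicts \eqref{e:strict}. This proves \eqref{e:claim}.

It remains to compare $\varrho$ with the norm. Set $\beta=2\|\ba\|+4$.
If $\bb\in B(\ba;r_0)$ and $\|\bz-\bb\|\leq1$, then $\|D\bb\|$ and
$\|D\bz\|$ are at most $\beta$, and hence
$\varrho(\bz,\bb)^2\leq\beta\|\bz-\bb\|$. Thus \eqref{e:claim} gives
\ref{t:ambi} with $\rho=\kappa^{4n+4}r_0^2/\beta$. In case
\ref{t:ambii}, $4n+4\leq(4p+8)K$, so that $\rho\geq c^K$ with
$c=\kappa^{4p+8}r_0^2/\beta$.
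\end{proof}

We now come to our main result.

\begin{theorem}
\label{t:main}
Suppose that $\dim\HH\geq2$ and $m\geq3$. Then the following hold.
\begin{enumerate}
\item\label{t:maini}
Let $\theta$ be variational, let $V$ be a subspace of $\HH$ with
$2\leq\dim V<+\infty$, and let $\Sigma$ be the closed set of points of
$V^m$ near which $\theta|_{V^m}$ is not constant. Then $\Sigma$ has
empty interior in $V^m$. If $\dim V\geq3$, then $\Sigma$ contains no
hypersurface of $V^m$.
\item\label{t:mainii}
Let $i\in I$. None of the maps that send $\by\in\HH^m$ to
\begin{equation}
\by,\qquad y_i,\qquad y_{i+1}-y_i,\qquad\|y_{i+1}-y_i\|,\qquad
\sum_{j\in I}\|y_{j+1}-y_j\|
\end{equation}
is variational.
\item\label{t:mainiii}
Suppose that $\dim\HH\geq3$, and let $f\colon\HH^m\to\RR$ be of class
$C^2$ near a point $\ba$ such that $f(\ba)=0$ and $\nabla f(\ba)\neq0$.
Then the map that sends $\by$ to the truth value of the inequality
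$f(\by)\leq0$ is not variational.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:maini}: With the notation of Definition~\ref{d:var}, $\theta$
takes the constant value $\Psi(w)$ on $A(w)$. By
Theorem~\ref{t:amb}\ref{t:ambi}, every set $E$ as in Lemma~\ref{l:reg}
therefore has a point outside $\Sigma$.

\ref{t:mainii}: Let $V$ be a plane through $0$. Each of these maps is
positively homogeneous of degree one and nonzero on a dense subset of
$V^m$. Hence $\Sigma=V^m$, and \ref{t:maini} applies.

\ref{t:mainiii}: Take $V$ of finite dimension at least $3$ that contains
the components of $\ba$ and of $\nabla f(\ba)$. Near $\ba$, the zeros of
$f|_{V^m}$ form a hypersurface across which $f$ changes sign. This
hypersurface lies in $\Sigma$, and \ref{t:maini} applies.
\end{proof}

Every family has a cycle. Hence, if the solutions to \eqref{e:plain}
were always the cycles, \eqref{e:plain} would be a model of size $m$
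and the identity would be variational, with $\Psi=\mathrm{Id}$. Thus
\cite[Theorem~2.3]{Bail12} is a special case of
Theorem~\ref{t:main}\ref{t:mainii}. By \ref{t:mainiii}, when
$\dim\HH\geq3$, no model can even tell whether $\overline{y}_1$ lies in
a given closed half-space, or whether the length of the cycle
exceeds~$1$.

\begin{remark}
The following observations delimit the scope of Theorem~\ref{t:main}.
\begin{enumerate}
\item
Finiteness of the sets $F_i(w)$ cannot be relaxed to countability.
Suppose that $\HH$ has a dense sequence $(e_n)_{n\in\NN}$, let $W$
consist of all $m$-tuples $w=(F_i(w))_{i\in I}$ of nonempty countable
subsets of $\HH$, and set
$\Phi(w)=\sum_{i\in I}\sum_{n\in\NN}2^{-n}
\arctan\operatorname{dist}(e_n,F_i(w))$.
Then $w$ solves \eqref{e:lift} exactly when each $F_i(w)$ is a dense
subset of $C_i$. A solution thus determines the family and its cycles.
\item
The identity is variational if $m=2$ \cite{Chen59}. It is also
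variational if $\HH=\RR$, since minimizing $\sum_{i\in I}(x_i-y_i)$ over
$x_i\in C_i$ and $y_i\in C_i$ yields the endpoints of the intervals.
\item
The set $\Sigma$ need not be empty. Given $\ba\in\HH^m$, the minimizer
of $\by\mapsto\sum_{i\in I}\|y_i-a_{i+1}\|^2$ over
$C_1\times\cdots\times C_m$ equals $\ba$ if and only if $\ba$ is a
cycle. Hence the truth value of $\by=\ba$ is variational.
\item
The obstruction is local and does not rely on degenerate sets. In the
proof of Theorem~\ref{t:amb}, $r_0$ can be taken arbitrarily small, and
the $i$th set of every family used has nonempty interior in $V$ and lies
within distance $r_0$ of $a_i$. Choosing $\ba$ with distinct components,
we see that Theorem~\ref{t:main}\ref{t:mainii} persists if only families
of pairwise disjoint convex bodies of a fixed plane are considered.
\end{enumerate}
\end{remark}

\section{Related approximation problems}
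\label{sec:3}

Although no model yields the difference vectors $D\oy$ exactly, they can
be approximated by minimizing a convex quadratic form in $k$ points of
each set. Let $Q$ be the orthogonal projector of $\HH^m$ onto
$\menge{\bu\in\HH^m}{\sum_{i\in I}u_i=0}$, and set $T=\mathrm{Id}+D/2$.
The construction rests on the fixed point relation \eqref{e:fix} below,
which is a form of the description of the difference vectors in
\cite[Section~3]{Alwa21}.

\begin{theorem}
\label{t:upper}
Let $m\geq3$ and $k\geq1$ be integers, and set $q=\cos(\pi/m)$,
$\eta=(1-q)q^k/6$, and $\by^0=0$. Then, for every family
$(C_1,\ldots,C_m)$, the problem
\begin{equation}
\label{e:quad}
\minimize{\by^1,\ldots,\by^k\in C_1\times\cdots\times C_m}
{\sum_{l=1}^k\eta^l\big\|Q\by^l-TQ\by^{l-1}\big\|^2}
\end{equation}
has a solution. Moreover, every solution and every cycle $\oy$ satisfy
\begin{equation}
\label{e:upper}
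\|D\by^k-D\oy\|\leq\frac{2q^k}{\sin(\pi/m)}\|D\oy\|.
\end{equation}
\end{theorem}
\begin{proof}
A solution exists by compactness. We have $DQ=QD=D$. The discrete
Fourier transform diagonalizes $D^*D$, with eigenvalues
$4\sin^2(j\pi/m)$, $1\leq j\leq m-1$, on the range of $Q$. In addition,
\eqref{e:D} gives $\|T\bu\|^2=\|\bu\|^2-\|D\bu\|^2/4$. Hence
$\|T\|\leq1$ and
\begin{equation}
\label{e:wirt}
(\forall\bu\in Q(\HH^m))\quad
\|D\bu\|\geq2\sin(\pi/m)\|\bu\|\quad\text{and}\quad
\|T\bu\|\leq q\|\bu\|.
\end{equation}
Let $P$ be the projection operator onto the compact convex set
$\Gamma=Q(C_1\times\cdots\times C_m)$ and set $\ou=Q\oy$. Summing
\eqref{e:vi} over $I$ yields $\scal{\bu-\ou}{D\ou}\leq0$ for every
$\bu\in\Gamma$, that is,
\begin{equation}
\label{e:fix}
\ou=P(T\ou).
\end{equation}
Given a solution to \eqref{e:quad}, set $\bu^l=Q\by^l$ for
$0\leq l\leq k$, $\br^l=\bu^l-T\bu^{l-1}$ for $1\leq l\leq k$, and
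$\br^{k+1}=0$. The gradient of the objective with respect to $\bu^l$ is
$2\eta^l(\br^l-\eta T^*\br^{l+1})$. The optimality of $\bu^l$ in
$\Gamma$ therefore reads
\begin{equation}
\label{e:opt}
(\forall l\in\{1,\ldots,k\})\quad
\bu^l=P\big(T\bu^{l-1}+\eta T^*\br^{l+1}\big).
\end{equation}
Set $e_l=\|\bu^l-\ou\|$ and $e=\max_{0\leq l\leq k}e_l$. Since
$\|\ou-T\ou\|\leq\|\ou\|=e_0$, we have
$\|\br^l\|\leq e_l+e_{l-1}+e_0\leq3e$ for $1\leq l\leq k$. As $P$ is
nonexpansive, \eqref{e:wirt}--\eqref{e:opt} give
$e_l\leq qe_{l-1}+3\eta e$, and hence
\begin{equation}
(\forall l\in\{0,\ldots,k\})\quad
e_l\leq q^le_0+\frac{3\eta e}{1-q}=q^le_0+\frac{q^ke}{2}.
\end{equation}
This implies first that $e\leq2e_0$, and then that $e_k\leq2q^ke_0$.
Thus $\|D\by^k-D\oy\|\leq2e_k\leq4q^k\|\ou\|$, and \eqref{e:upper}
follows from \eqref{e:wirt}.
\end{proof}

Theorem~\ref{t:amb} shows that no model, convex or not, can improve on
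geometric decay.

\begin{corollary}
\label{c:rate}
Suppose that $\dim\HH\geq2$ and $m\geq3$. For every integer $K\geq m$,
let $\varepsilon(K)$ be the infimum of the numbers $\varepsilon\geq0$
for which there exist a model of size at most $K$ and a map
$\Psi\colon W\to\HH^m$ such that
\begin{equation}
\label{e:rel}
\|\Psi(w)-D\oy\|\leq\varepsilon\|D\oy\|
\end{equation}
for every family, every solution $w$ to \eqref{e:lift}, and every cycle
$\oy$. Then there exists $c_m\in\left]0,1\right[$, which depends only on
$m$, such that
\begin{equation}
\label{e:rate}
(\forall K\geq m)\quad
\frac{c_m^K}{3}\leq\varepsilon(K)\leq
\frac{2\big(\cos(\pi/m)\big)^{\lfloor K/m\rfloor}}{\sin(\pi/m)}.
\end{equation}
Thus, as $\varepsilon\downarrow0$, the least size of a model that
achieves \eqref{e:rel} lies between two positive multiples of
$\log(1/\varepsilon)$, with factors that depend only on $m$.
\end{corollary}
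\begin{proof}
Problem \eqref{e:quad} with $k=\lfloor K/m\rfloor$ is a model of size at
most $K$, and Theorem~\ref{t:upper} gives the upper bound. For the lower
bound, let $V$ be a plane through $0$, let $E$ be the open unit ball of
$V^m$ for the norm, and let $c_m$ be the constant of
Theorem~\ref{t:amb}. Suppose that \eqref{e:rel} holds for a model of
size at most $K$, and take $w$ and $\bb$ as in
Theorem~\ref{t:amb}\ref{t:ambii}. Let $v\in V$ be a unit vector and set
$\bz^\pm=\bb\pm c_m^K(v,0,\ldots,0)$. Then $\bz^\pm\in A(w)$ and
$\|\bz^\pm\|\leq2$. Therefore
\begin{equation}
2\sqrt2\,c_m^K=\|D\bz^+-D\bz^-\|
\leq\varepsilon\big(\|D\bz^+\|+\|D\bz^-\|\big)\leq8\varepsilon,
\end{equation}
and $\varepsilon\geq c_m^K/3$.
\end{proof}

\begin{remark}
For $K=m$, Corollary~\ref{c:rate} is a quantitative form of
\cite[Theorem~2.3]{Bail12}: if \eqref{e:plain} is solvable for every
family, the worst relative error of its solutions on the difference
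vectors is at least $c_m^m/3$, whatever $\Phi$ and $\Psi$ may be. For
$k=1$, the objective in \eqref{e:quad} is a multiple of the function
$\sum_{i<j}\|y_i-y_j\|^2$ studied in \cite[Section~3]{Bail12}. The two
geometric rates in \eqref{e:rate} are not claimed to be optimal.
\end{remark}

\end{document}
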